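\documentclass[11pt]{amsart}
\usepackage{amssymb,latexsym,amsmath}

\newtheorem{prop}{Proposition}

\newcommand{\example}{{\it Example: }}
\newcommand{\remarkr}{{\it Remark: }}
\newcommand{\Problem}{{\it Problem: }}
\newcommand{\claim}{\smallskip{\it Claim: }}

\newcommand{\real}{\mathbb{R}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\Rank}{\operatorname{Rank}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[Basins of a Low Rank Flow]
{The Asymptotics of All Solutions of a Flow \\
for the Best Low Rank Approximation \\
of an Arbitrary Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{singular values, gradient flow, quasi-projection,
basin of attraction, loss of rank, center manifold}

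\maketitle

\section*{Abstract}

Let $A$ be a real $m$-by-$n$ matrix. The differential equation
$$X'=(A-X)X^TX+XX^T(A-X)$$
keeps the rank of $X$ fixed and moves $X$ toward $A$ in the Frobenius
norm. We solve the following problem.
\smallskip

\Problem For every $A$ and every rank $k$, describe each solution as
$t\to\infty$, and find the size of the set of initial matrices which
produces each kind of behavior.
\smallskip

Up to an error $o(1/t)$, every solution is the sum of a constant, a
multiple of $t^{-1/2}$ and a multiple of $t^{-1}$. The three
coefficients are given by a singular value decomposition of $A$ and a
vector with entries $1,0,-1$. We compute the exact codimension of the
basin which belongs to each such vector. As a consequence, an open set
of initial matrices of full measure leads to a best approximation of
rank at most $k$, even when $A$ has repeated or zero singular values.
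The only exception is $m=n=k=\rank A$, which we also settle. This
extends a theorem of Driessel for distinct positive singular values,
and it accounts for the solutions which lose rank in the limit.

\section*{Table of Contents}

\begin{itemize}
\item Introduction
\item Setting Up the Differential Equation
\item Properties of the Differential Equation
\item Other Objective Functions
\item Appendix: Two Tools from Dynamical Systems
\item References
\end{itemize}

\section{Introduction}

Throughout, $m\geq n$, and $\real^{m\times n}$ carries the Frobenius
inner product $\langle\cdot,\cdot\rangle$ with norm $|\cdot|$. The
manifold of matrices with rank $k$ is denoted by $\Rank(k)$. Let $A$
have singular values $\sigma_1\geq\dots\geq\sigma_n\geq0$. By the
Eckart-Young theorem, the matrices of rank at most $k$ closest to $A$
are the sums of the first $k$ terms of the singular value decompositions
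$A=\sum_i\sigma_iu_iv_i^T$. The rank-preserving equation
\begin{equation*}
X'=(A-X)X^TX+XX^T(A-X) \tag{*}
\end{equation*}
is designed to find these matrices. It appears in Helmke and
Moore(1994) and in Helmke and Shayman(1995).

\smallskip
\Problem {\bf Limits and basins.}
Find all the ways in which a solution of (*) can behave as $t\to\infty$,
and find the dimension of the set of initial matrices for each of them.
\smallskip

Driessel(2007) treats matrices $A$ with distinct positive singular
values. He shows that just one equilibrium point on $\Rank(k)$ is
stable, and he concludes that almost all solutions converge to it.
Besides the matrices $A$ which it excludes, that argument leaves one
possibility open. The manifold $\Rank(k)$ is not closed, so a solution
may tend to an equilibrium point of smaller rank. At a best
approximation of smaller rank the linearization of (*) has no positive
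eigenvalue, so it cannot show that such solutions are rare. They do
exist: if $m=n=1$ and $A>0$, every negative solution tends to zero.

To state our result we need a definition. A {\bf pattern} for $A$ is a
vector $\epsilon\in\{1,0,-1\}^n$ such that
\begin{itemize}
\item $\epsilon_i\neq-1$ whenever $\sigma_i=0$, and
\item $\epsilon_i\geq\epsilon_j$ whenever $i<j$ and $\sigma_i=\sigma_j$.
\end{itemize}
The second condition only fixes an ordering. The {\bf rank} of
$\epsilon$ is the number of its nonzero entries. We divide their
positions into three sets:
$$
I:=\{i:\epsilon_i=1,\sigma_i>0\},\quad
J:=\{i:\epsilon_i=1,\sigma_i=0\},\quad
K:=\{i:\epsilon_i=-1\}.
$$
A solution {\bf has pattern $\epsilon$} if, for some singular value
decomposition of $A$,
\begin{equation}\label{expansion}
X(t)=\sum_{i\in I}\sigma_iu_iv_i^T
+\frac1{2\sqrt t}\sum_{i\in J}u_iv_i^T
-\frac1{2t}\sum_{i\in K}\frac{u_iv_i^T}{\sigma_i}+o(1/t).
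\end{equation}
The {\bf basin} $B_A(\epsilon)$ is the set of initial values of these
solutions. By dimension we mean Hausdorff dimension.

\begin{prop}\label{main}{\bf Classification of the solutions.}
Let $A$ be any matrix in $\real^{m\times n}$ and let $0\leq k\leq n$.
\begin{itemize}
\item[(i)] Every solution of (*) on $\Rank(k)$ has exactly one pattern,
and this pattern has rank $k$. The error in \eqref{expansion} is
$O(t^{-1-\delta})$ for some $\delta>0$. If $J$ and $K$ are empty, the
error is exponentially small.
\item[(ii)] For every pattern $\epsilon$ of rank $k$, the basin
$B_A(\epsilon)$ is nonempty, and its codimension in $\Rank(k)$ is exactly
$$
c(\epsilon):=\#\{(i,j):i<j,\ \epsilon_i<\epsilon_j\}
+\binom l2+l(m-k),\qquad l:=\#K.
$$
\end{itemize}
\end{prop}

For instance, if $A$ has rank $n$ and $k\geq1$, then the initial matrices
which lose rank in the limit form a set of codimension exactly $m-k$.
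This value is attained by the pattern $(1,\dots,1,0,\dots,0,-1)$.

The classification leads to the following form of Driessel's theorem,
in which $A$ and $k$ are unrestricted.

\begin{prop}\label{global}{\bf Global convergence.}
Let $A$ be any matrix in $\real^{m\times n}$ and let $1\leq k\leq n$.
\begin{itemize}
\item[(i)] Unless $m=n=k=\rank A$, the initial matrices whose solutions
converge to a best approximation of rank at most $k$ form an open subset
of $\Rank(k)$, and its complement has codimension at least one. The
convergence is exponential if $\rank A\geq k$. If $\rank A<k$, then
$$|X(t)-A|\sim\tfrac12\sqrt{(k-\rank A)/t}.$$
\item[(ii)] Let $m=n=k=\rank A$. Outside a closed subset of $\Rank(n)$
of codimension at least one, the following holds. If
$\det(A^TX(0))>0$, then $X(t)\to A$ exponentially. If
$\det(A^TX(0))<0$, then $X(t)$ tends to a best approximation $E$ of rank
$n-1$, and $|X(t)-E|\sim1/(2\sigma_nt)$.
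\end{itemize}
\end{prop}

Here is the related work. The critical points of the distance function
on $\Rank(k)$ were studied by Helmke and Shayman(1995). Trager, Kohn and
Bruna(2020) give their Morse indices; these are the numbers $c(\epsilon)$
for the patterns with $J$ and $K$ empty. Yan, Helmke and Moore(1994) give
a global analysis of Oja's flow by means of a Riccati equation which can
be solved explicitly. We know of no such formula for (*).

Loss of rank in the limit is a recognized difficulty for other methods.
Levin, Kileel and Boumal(2023) show how it defeats first-order algorithms
on matrices of bounded rank. Bah, Rauhut, Terstiege and
Westdickenberg(2022) study the gradient flows of linear neural networks,
which are different from (*). They prove almost sure convergence to a
global minimum for two layers, and to a minimum of some undetermined rank
for more layers. Luo, Xu, Gao, Fazel and Du(2025) find a determinant
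obstruction like the one in Proposition~\ref{global}(ii) for four layers.

Our proof rescales the equation near a degenerate equilibrium point in
order to expose unstable directions. This idea is used by Hou, Li and
Zhang(2021) for the projected gradient flow on low rank matrices, and by
Achour, Hryniewicz and Westdickenberg(2025) for non-strict saddles. What
we add is that three scales, $1$, $t^{-1/2}$ and $t^{-1}$, account for
every solution of (*), and that each scale has an explicit center
manifold. This makes an exact count of dimensions possible.

\remarkr We determine the dimensions of the basins, but we do not find
equations for them. An explicit sufficient condition for convergence to
the best approximation is given after Proposition~\ref{polar}.

{\it Contents summary:}
The section ``Setting up the differential equation'' collects the
algebraic facts about (*). The section ``Properties of the differential
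equation'' treats the three scales in turn, proves the two propositions
above and ends with an example. The section ``Other objective functions''
shows that the bound $m-k$ for loss of rank persists for generic smooth
objectives, including weighted low rank approximation. The background
which we need from dynamical systems is stated in the appendix.

\section{Setting Up the Differential Equation}

Let $X$ have rank $r$. The space normal to $\Rank(r)$ at $X$ is
$$N_X:=\{H\in\real^{m\times n}:HX^T=0,\ X^TH=0\},$$
and the tangent space $T_X$ is its orthogonal complement. Note that
$H\in N_X$ if and only if $X\in N_H$. Orthonormal bases of $\ker X^T$ and
$\ker X$ identify $N_X$ with $\real^{(m-r)\times(n-r)}$. The dimension of
$\Rank(r)$ is $d_{m,n}(r):=r(m+n-r)$, and
\begin{equation}\label{additive}
d_{m,n}(k)=d_{m,n}(r)+d_{m-r,n-r}(k-r).
\end{equation}

The quasi-projection map of Driessel(2007) is
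$$\Lambda_XH:=HX^TX+XX^TH.$$
It is self-adjoint and $\langle\Lambda_XH,H\rangle=|HX^T|^2+|X^TH|^2$.
Hence it vanishes on $N_X$ and is positive definite on $T_X$. We put
$Q_A(X):=AX^TX+XX^TA$ and $X^{[3]}:=XX^TX$. The vector field of (*) is
$$F_A(X):=\Lambda_X(A-X)=Q_A(X)-2X^{[3]}.$$
The equation keeps its form under orthogonal changes of bases. In
particular the compact group
$$\Gamma:=\{(U,V)\in O(m)\times O(n):UAV^T=A\}$$
maps solutions to solutions. In estimates, $\kappa$, $\delta$ and $C$
denote positive constants which may depend on the solution and may change
from line to line.

\begin{prop}\label{slow}{\bf Rank is lost slowly.}
Let $X'=\Lambda_XG(t)$ for $t\geq0$, where $G$ is continuous and bounded.
Then the rank of $X(t)$ is constant, and its nonzero singular values are
at least $\kappa/(1+t)$. Consequently two such curves which differ by
$o(1/t)$ have the same rank.
\end{prop}

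\begin{proof}
We have $X'=(GX^T)X+X(X^TG)$. Hence $X(t)$ is obtained from $X(0)$ by
left and right multiplication with fundamental matrices of linear
equations, and these are invertible. Let $s_i$ be the nonzero singular
values of $X$, with singular vectors $a_i,b_i$. The function
$\nu:=\sum s_i^{-2}$ is smooth on matrices of fixed rank, and
$$\nu'=-2\sum s_i^{-3}a_i^TX'b_i=-4\sum s_i^{-1}a_i^TGb_i.$$
Thus $|\nu'|\leq4\sqrt\nu\,|G|$, and $\sqrt\nu$ grows at most linearly.
The last assertion holds because singular values are Lipschitz functions
of the matrix.
\end{proof}

For $I\subset\{i:\sigma_i>0\}$, let $\cC_I$ be the set of the matrices
$\sum_{i\in I}\sigma_iu_iv_i^T$ obtained from all singular value
decompositions of $A$. It is an orbit of $\Gamma$. Choosing a point of
$\cC_I$ amounts to choosing a subspace of prescribed dimension in each
eigenspace of $A^TA$. So $\cC_I$ is a product of Grassmann manifolds, and
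\begin{equation}\label{dimC}
\dim\cC_I=\#\{(i,j):i\in I,\ j\notin I,\ \sigma_i=\sigma_j\}.
\end{equation}
The next proposition is known; we recall the short proof.

\begin{prop}\label{equil}{\bf Equilibrium points.}
A matrix $E$ is an equilibrium point of (*) if and only if $A-E\in N_E$,
and this holds if and only if $E$ lies in some $\cC_I$. Every solution is
defined and bounded for $t\geq0$. Its limit points form a connected set
of equilibrium points.
\end{prop}

\begin{proof}
The kernel of $\Lambda_E$ is $N_E$. If $A-E\in N_E$, then singular value
decompositions of $E$ and $A-E$ combine to give one of $A$; the converse
is clear. The function $\frac12|A-X|^2$ has derivative
$-\langle\Lambda_X(A-X),A-X\rangle$, which is negative except at
equilibrium points. The remaining assertions follow from LaSalle's
invariance principle.
\end{proof}

\begin{prop}\label{split}{\bf Splitting.}
\begin{itemize}
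\item[(i)] If $E$ is an equilibrium point and $D\in N_E$, then
$F_A(E+D)=F_{A-E}(D)$, and this matrix lies in $N_E$.
\item[(ii)] If $W\in N_A$ and $D\in N_W$, then $Q_A(W+D)=Q_A(D)$ and
$(W+D)^{[3]}=W^{[3]}+D^{[3]}$. The matrices $Q_A(D)$ and $D^{[3]}$ lie
in $N_W$.
\end{itemize}
\end{prop}

\begin{proof}
In suitable orthonormal bases, $E$ (or $W$) occupies the first diagonal
block, while $D$ and $A-E$ (or $A$) occupy the second. All the products
can be computed block by block.
\end{proof}

Let $E^{ij}$ denote the matrix whose only nonzero entry is a one in
position $(i,j)$.

\begin{prop}\label{table}{\bf Derivatives at a diagonal matrix.}
Let $A=\diag(\sigma_1,\dots,\sigma_n)$. At the point
$\diag(x_1,\dots,x_n)$, the derivatives of $Q_A$ and of
$X\mapsto X^{[3]}$ have the following common basis of eigenvectors and
the following eigenvalues:
$$
\begin{array}{l|c|c}
\text{eigenvector}&Q_A&X^{[3]}\\ \hline
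E^{ij}\pm E^{ji}\quad(i<j\leq n)&(\sigma_i\pm\sigma_j)(x_i\pm x_j)
 &x_i^2+x_j^2\pm x_ix_j\\
E^{ii}\quad(i\leq n)&4\sigma_ix_i&3x_i^2\\
E^{qi}\quad(i\leq n<q)&\sigma_ix_i&x_i^2
\end{array}
$$
\end{prop}

\begin{proof}
The derivatives in the direction $H$ are
$$AH^TX+XH^TA+AX^TH+HX^TA\quad\text{and}\quad XH^TX+XX^TH+HX^TX.$$
For $i,j\leq n$ their $(i,j)$ entries are
$$
(\sigma_ix_j+\sigma_jx_i)H_{ji}+(\sigma_ix_i+\sigma_jx_j)H_{ij}
\quad\text{and}\quad x_ix_jH_{ji}+(x_i^2+x_j^2)H_{ij}.
$$
For $q>n$ their $(q,i)$ entries are $\sigma_ix_iH_{qi}$ and $x_i^2H_{qi}$.
\end{proof}

\section{Properties of the Differential Equation}

We begin with convergence. The equilibrium points need not be isolated,
and $\Lambda_X$ degenerates when the rank drops. For this reason we apply
the \L ojasiewicz argument to a truncation of the solution.

\begin{prop}\label{converge}{\bf Convergence.}
Every solution of (*) converges.
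\end{prop}

\begin{proof}
The sets $\cC_I$ are compact and finite in number, and the set of limit
points is connected. So all the limit points have the same rank $r$. We
may assume $r>0$. Let $\pi$ be the map which truncates a singular value
decomposition after $r$ terms. It is smooth near $\Rank(r)$. For large
$t$ write
$$X=X_1+D,\qquad X_1:=\pi(X),\qquad D\in N_{X_1}.$$
Then $D\to0$ and $X_1$ remains in a compact subset of $\Rank(r)$.

Let $g$ be the restriction of $\frac12|A-\cdot|^2$ to $\Rank(r)$. We have
$A-X=-\nabla g(X_1)+H$ with $H\in N_{X_1}$. The matrix
$\Lambda_XH=\Lambda_DH$ lies in $N_{X_1}$. The derivative $d\pi(X)$
vanishes on $N_{X_1}$, since $\pi$ is constant near $X$ on $X+N_{X_1}$.
Therefore
$$X_1'=-d\pi(X)\Lambda_X\nabla g(X_1).$$
On $T_{X_1}$ we have $d\pi(X)\Lambda_X=\Lambda_{X_1}+O(|D|)$. Hence $X_1$
converges by Proposition~\ref{loj} of the appendix.
\end{proof}

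The next proposition reduces the study of (*) to that of solutions which
tend to zero. At an equilibrium point, $n_s$ denotes the number of
eigenvalues of the linearization with negative real part.

\begin{prop}\label{first}{\bf The first scale.}
Let $r:=\#I$. For small $\eta>0$ the set
$$\cW_1:=\{E+D:E\in\cC_I,\ D\in N_E,\ |D|<\eta\}$$
is a center manifold of (*) at every point of $\cC_I$. At these points
$$
n_s+\dim\cC_I=d_{m,n}(r)-c_1,\qquad
c_1:=\#\{(i,j):i\in I,\ j\notin I,\ \sigma_j>\sigma_i\}.
$$
\end{prop}

\begin{proof}
Since $E=\pi(E+D)$, the set $\cW_1$ is an embedded submanifold. Its
tangent space at $E$ is the direct sum of $N_E$ and the tangent space of
$\cC_I$. By Proposition~\ref{split}(i), $F_A$ is tangent to $\cW_1$ and
is $O(|D|^2)$ there. So this tangent space lies in the kernel of
$dF_A(E)$.

Apply Proposition~\ref{table} with $x_i=\sigma_i$ for $i\in I$ and
$x_i=0$ otherwise. The eigenvalues of $dF_A(E)$ on $T_E$ are
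\begin{itemize}
\item $-(\sigma_i^2+\sigma_j^2)$, twice for each pair $i<j$ in $I$;
\item $\sigma_i(\pm\sigma_j-\sigma_i)$, for $i\in I$ and $j\notin I$;
\item $-2\sigma_i^2$ once and $-\sigma_i^2$ with multiplicity $m-n$, for
$i\in I$.
\end{itemize}
Exactly $c_1$ of them are positive. By \eqref{dimC}, exactly $\dim\cC_I$
of them vanish.
\end{proof}

\begin{prop}\label{zero}{\bf Solutions which tend to zero.}
Let $X(t)\to0$ be a solution of (*). Then $\sqrt t\,X(t)$ converges to a
matrix in $N_A$ whose nonzero singular values all equal $1/2$. If this
limit is zero, then $X(t)=O(1/t)$.
\end{prop}

\begin{proof}
Choose orthonormal bases in which $A=\diag(A_1,0)$ with $A_1$ invertible.
(Some blocks may be empty.) Write $X=R+W$, where
$$
R=\begin{pmatrix}a&b\\c&0\end{pmatrix}\in T_A,\qquad
W=\begin{pmatrix}0&0\\0&d\end{pmatrix}\in N_A.
$$
The matrix $Q_A(X)=AR^TX+XR^TA$ lies in $T_A$. The part of $X^{[3]}$
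which is linear in $R$ has off-diagonal blocks $bd^Td$ and $dd^Tc$, and
its diagonal blocks vanish. Hence
\begin{gather}
R'=O(|R||X|),\qquad W'=-2W^{[3]}+O(|R|^2|X|),\label{RW}\\
\langle A,X^{[3]}\rangle=O(|R|^2|X|).\notag
\end{gather}

\claim We have $|X|^2=O(1/t)$ and $\int_t^\infty|R|^2=O(1/t)$.

Put $\phi:=\langle A,X\rangle=\langle A,R\rangle$. Since $\Lambda_A$ is
positive definite on $T_A$, we have, for large $t$,
$$\phi'=|RA^T|^2+|A^TR|^2-2\langle A,X^{[3]}\rangle\geq\kappa|R|^2.$$
As $\phi\to0$, it follows that $\phi\leq0$ for large $t$. We also have
$(|X|^2)'=4\langle A,X^{[3]}\rangle-4|X^TX|^2$. So the function
$w:=|X|^2-\phi$ eventually satisfies
$$|X|^2\leq w\leq|X|^2+C|R|,\qquad w'\leq-\kappa(|R|^2+|X|^4).$$
These inequalities give $w'\leq-\kappa w^2$, and so $w=O(1/t)$.
Integrating the inequality for $w'$ gives the second assertion.

\claim The matrix $\sqrt t\,X$ converges.

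By \eqref{RW} and the last claim,
\begin{equation}\label{Rbound}
|R(t)|^2\leq C\int_t^\infty|R|^2|X|
\leq\frac Ct\sup_{s\geq t}|X(s)|=O(t^{-3/2}).
\end{equation}
In particular $\sqrt t\,R\to0$. Put $Y:=\sqrt t\,W$ and $\tau:=\log t$.
Then $Y$ is bounded, and \eqref{RW} and \eqref{Rbound} give
$$dY/d\tau=\tfrac12Y-2Y^{[3]}+O(e^{-\tau/2}).$$
The first two terms are the negative gradient of
$\frac12|Y^TY|^2-\frac14|Y|^2$ on $N_A$. By Proposition~\ref{loj}, $Y$
converges to a solution of $Y=4Y^{[3]}$. The singular values of such a
matrix are $0$ or $1/2$.

\claim If $Y\to0$, then $X=O(1/t)$.

For small $Y$ we have $\langle Y,\frac12Y-2Y^{[3]}\rangle\geq0$. Hence
$d|Y|/d\tau\geq-Ce^{-\tau/2}$ for almost all large $\tau$. Integration
from $\tau$ to $\infty$ gives $|Y|=O(e^{-\tau/2})$, that is, $W=O(1/t)$.
Now \eqref{Rbound} shows that $\mu(t):=\sup_{s\geq t}|R(s)|$ satisfies
$\mu^2\leq C(\mu+1/t)/t$. Thus $\mu=O(1/t)$.
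\end{proof}

To study the scale $t^{-1/2}$ we put $Y:=\sqrt t\,X$ and $h:=1/\sqrt t$,
and we take $2\sqrt t$ as the new time. Equation (*) becomes
\begin{equation}\label{sys2}
\dot Y=Q_A(Y)+h\left(\tfrac12Y-2Y^{[3]}\right),\qquad
\dot h=-\tfrac12h^2.
\end{equation}
We consider this system for all real $h$. Two of its solutions whose
difference decays exponentially have the same $h$, by the second
equation. If $h>0$, the corresponding solutions of (*) then differ by
$O(e^{-\delta\sqrt t})$.

\begin{prop}\label{second}{\bf The second scale.}
Let $\rho:=\rank A$ and $1\leq p\leq n-\rho$. Let $\cM$ be the manifold
of matrices in $N_A$ with rank $p$ whose nonzero singular values lie in
$(1/3,1)$. Let $\cC'$ be the compact set of the points $(W,0)$,
$W\in\cM$, for which these singular values all equal $1/2$. Then
$$\cW_2:=\{(W+D,h):W\in\cM,\ D\in N_W,\ |D|<1/4,\ h\in\real\}$$
is a center manifold of \eqref{sys2} at every point of $\cC'$. At these
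points
$$n_s+\dim\cM=d_{m,n}(p)-p\rho.$$
A solution in $\cW_2$ with $h>0$ corresponds to a solution of (*) of the
form
\begin{equation}\label{X2}
X(t)=t^{-1/2}W_\infty+X_2(t)+O(t^{-3/2}),
\end{equation}
where $(W_\infty,0)\in\cC'$ and $X_2=t^{-1/2}D$ solves (*) in the space
$N_{W_\infty}$.
\end{prop}

\begin{proof}
The matrix $W$ is the rank $p$ truncation of $W+D$, so $\cW_2$ is
embedded. By Proposition~\ref{split}(ii), on $\cW_2$ the first equation
of \eqref{sys2} splits into
$$
\dot W=h(\tfrac12W-2W^{[3]}),\qquad
\dot D=Q_A(D)+h(\tfrac12D-2D^{[3]})\in N_W.
$$
The singular vectors of $W$ do not move, so $N_W$ is constant and the
vector field is tangent to $\cW_2$. For $h>0$ the nonzero singular values
of $t^{-1/2}W$ solve $s'=-2s^3$. They therefore have the form
$(4t+\text{const})^{-1/2}=\frac12t^{-1/2}+O(t^{-3/2})$. This gives
\eqref{X2}, and it shows that $W$ remains in $\cM$ as time increases.

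At a point $(W,0)$ of $\cC'$ we have $\frac12W-2W^{[3]}=0$. So the
linearization is the direct sum of $dQ_A(W)$ and $0$. Choose bases in
which $A$ is diagonal and $W=\frac12\sum_{i\in J}E^{ii}$, where $\#J=p$
and $\sigma_i=0$ on $J$. By Proposition~\ref{table}, the nonzero
eigenvalues are $\pm\sigma_j/2$, with eigenvectors $E^{ij}\pm E^{ji}$,
for $i\in J$ and $j\leq\rho$. Thus $n_s=p\rho$. These eigenvectors are
orthogonal to $N_A$ and to $N_W$, so the tangent space of $\cW_2$ lies in
the kernel. Finally,
$$\dim\cM=d_{m-\rho,n-\rho}(p)=d_{m,n}(p)-2p\rho.$$
Hence $\cW_2$ has codimension $2p\rho$, as does the kernel.
\end{proof}

On the last scale the cubic term does not matter. We allow an arbitrary
one, for use in the next section. Let $\cC''_K$ be the set of the
matrices $-\frac12\sum_{i\in K}\sigma_i^{-1}u_iv_i^T$ obtained from all
singular value decompositions of $A$. It is diffeomorphic to $\cC_K$.

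\begin{prop}\label{third}{\bf The third scale.}
Consider near $0$ an equation $X'=Q_A(X)+R(X)$, where $R$ is sufficiently
smooth and $R(X)=O(|X|^3)$.
\begin{itemize}
\item[(i)] Suppose that a solution has rank $l\geq1$ and that, for large
$t$, its nonzero singular values lie between $\kappa/t$ and $C/t$. Then
$tX(t)=\Theta_\infty+O(t^{-\delta})$, where $\Theta_\infty\in\cC''_K$ for
some $K\subset\{i:\sigma_i>0\}$ with $\#K=l$.
\item[(ii)] For each such $K$, the initial matrices for which $tX(t)$
converges to a point of $\cC''_K$ form a set of dimension
$d_{m,n}(l)-c_3$, where
$$
c_3:=\#\{(i,j):i\in K,\ j\notin K,\ \sigma_i>\sigma_j\}
+\binom l2+l(m-l).
$$
\end{itemize}
\end{prop}

\begin{proof}
Put $\Theta:=tX$ and $h:=1/t$, and take $\tau:=\log t$ as the new time.
Then
\begin{equation}\label{sys3}
\dot\Theta=\Theta+Q_A(\Theta)+h^{-2}R(h\Theta),\qquad\dot h=-h.
\end{equation}
The term $h^{-2}R(h\Theta)$ is $O(h)$. It extends across $h=0$ with the
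loss of two derivatives.

\claim Under the hypothesis of (i), $\Theta$ converges to a point of some
$\cC''_K$.

The curve $\Theta$ remains in a compact subset of $\Rank(l)$. On this
manifold define
$$g(\Theta):=-\langle A,\Theta\rangle-\tfrac12\log(s_1\cdots s_l),$$
where the $s_i$ are the nonzero singular values of $\Theta$. This
function is analytic, because $(s_1\cdots s_l)^2$ is the sum of the
squares of the $l\times l$ minors. Let $\Theta^\sharp$ be the matrix
obtained from $\Theta$ by replacing each $s_i$ with $1/s_i$. Then
$-\nabla g$ is the tangential part of $A+\frac12\Theta^\sharp$. Since
$\Lambda_\Theta\Theta^\sharp=2\Theta$, we get
$$\dot\Theta=-\Lambda_\Theta\nabla g(\Theta)+O(e^{-\tau}).$$
By Proposition~\ref{loj}, $\Theta$ converges to a critical point
$\Theta_\infty$ of $g$. The matrix $E:=-\frac12\Theta_\infty^\sharp$ then
satisfies $A-E\in N_E$. By Proposition~\ref{equil} it lies in some
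$\cC_K$, and this proves the claim.

\claim The set $\cC''_K\times\{0\}$ is a center manifold of \eqref{sys3}
at each of its points, and $n_s+\dim\cC''_K=d_{m,n}(l)-c_3+1$.

The set consists of equilibrium points. The linearization is block
triangular, with diagonal blocks $\mathrm{id}+dQ_A(\Theta)$ and $-1$.
Apply Proposition~\ref{table} with $x_i=-1/(2\sigma_i)$ for $i\in K$ and
$x_i=0$ otherwise. The first block is the identity on $N_\Theta$. Its
eigenvalues on $T_\Theta$ are
\begin{itemize}
\item $\pm\frac12(\sigma_i/\sigma_j+\sigma_j/\sigma_i)$, for each pair
$i<j$ in $K$;
\item $(\sigma_i\pm\sigma_j)/(2\sigma_i)$, for $i\in K$ and $j\notin K$;
\item $-1$ once and $1/2$ with multiplicity $m-n$, for $i\in K$.
\end{itemize}
The first line contains $\binom l2$ positive numbers and the third
contains $l(m-n)$. The second contains $l(n-l)$, and one more for each
pair with $\sigma_i>\sigma_j$. The total is $c_3$. By \eqref{dimC}, the
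number of zeros is $\dim\cC''_K$. This proves the claim.
\smallskip

Proposition~\ref{reduce}(i) now shows that the convergence of $\Theta$ is
exponential in $\tau$. This completes the proof of (i).

For (ii), consider the local center-stable manifolds at the points of
$\cC''_K\times\{0\}$. They have dimension $d_{m,n}(l)-c_3+1$. The
solutions which converge to a point of $\cC''_K\times\{0\}$ are exactly
those which enter one of finitely many such manifolds. The unstable
subspace lies in $\{h=0\}$, so $dh$ does not vanish on the center-stable
subspace. Hence each of these manifolds meets $\{h>0\}$ in a nonempty
open subset. The points with $h>0$ on the convergent solutions therefore
form a set of dimension $d_{m,n}(l)-c_3+1$. The diffeomorphism
$(\Theta,h)\mapsto(h\Theta,h)$ takes this set onto the product of the set
in (ii) with $(0,\infty)$.
\end{proof}

We now put the three scales together.

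\begin{proof}[Proof of Proposition~\ref{main}]
A solution determines the three coefficient matrices in
\eqref{expansion}. Their singular values determine the pattern, so the
pattern is unique. It is unchanged by a shift of time. The nonzero
singular values of the sum of the three terms are at least $\kappa/t$. By
Proposition~\ref{slow} the same holds for $X(t)$. Hence the solution and
its pattern have the same rank.

\claim Every solution has a pattern, with the stated error bound.

By Proposition~\ref{converge}, $X(t)$ tends to a point $E$ of some
$\cC_I$. By Propositions~\ref{first}, \ref{split}(i) and \ref{reduce}(i),
$$X(t)=E+D(t)+O(e^{-\delta t}),$$
where $D\to0$ solves (*) in the space $N_E$ with $Z:=A-E$ in place of
$A$. By Proposition~\ref{zero}, $\sqrt t\,D$ has a limit $W_\infty$. If
this limit is not zero, Propositions~\ref{second} and \ref{reduce}(i)
give
$$D(t)=t^{-1/2}W_\infty+X_2(t)+O(t^{-3/2}),$$
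where $X_2$ solves the same equation in $N_E\cap N_{W_\infty}$. If it is
zero, we take $X_2:=D$. In both cases $\sqrt t\,X_2\to0$, so
$X_2=O(1/t)$ by Proposition~\ref{zero}. By Proposition~\ref{slow}, either
$X_2=0$ or Proposition~\ref{third}(i) applies to $X_2$.

The singular vectors found at each stage are orthogonal to those found
before. They can therefore be completed to one singular value
decomposition of $A$. After we reorder terms with equal singular values,
we obtain \eqref{expansion} with error $O(t^{-1-\delta})$. If $J$ and $K$
are empty, then $D=0$. This proves (i).

\claim Every pattern occurs.

Take $A$ diagonal and $X(0)=\diag(\epsilon_1,\dots,\epsilon_n)$. The
solution is diagonal, with $x_i'=2x_i^2(\sigma_i-x_i)$. These scalar
equations give \eqref{expansion}.
\smallskip

Now fix a pattern $\epsilon$. Codimensions are taken in the manifold of
fixed rank which contains the basin in question.

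\claim Let $E\in\cC_I$, regard $Z:=A-E$ as a matrix in $N_E$, and let
$\epsilon'$ be obtained from $\epsilon$ by deleting the positions in $I$.
Then
$$\codim B_A(\epsilon)=c_1+\codim B_Z(\epsilon').$$

We apply Proposition~\ref{reduce}(ii) to $S:=B_A(\epsilon)$ and $\cW_1$.
A solution $E+D(t)$ which remains in $\cW_1$ has pattern $\epsilon$ if
and only if $D(t)$ has pattern $\epsilon'$. Hence $S^c$ is a bundle over
$\cC_I$. Its fiber consists of the points of $B_Z(\epsilon')$ whose
solutions remain in the ball $|D|<\eta$. Every solution with pattern
$\epsilon'$ enters this fiber, so the fiber has the same dimension as
$B_Z(\epsilon')$. Local sections of $\Gamma\to\cC_I$ give smooth local
trivializations of the bundle. Therefore
$$\dim B_A(\epsilon)=n_s+\dim\cC_I+\dim B_Z(\epsilon').$$
The claim follows from Proposition~\ref{first} and \eqref{additive}.

\claim Suppose that $I$ is empty and that $p:=\#J\geq1$. Let $A''$ be the
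matrix $A$ regarded as an element of $N_W$, where $W\in\cM$. Let
$\epsilon''$ be obtained from $\epsilon$ by deleting the positions in
$J$. Then
$$\codim B_A(\epsilon)=p\rank A+\codim B_{A''}(\epsilon'').$$

We apply Proposition~\ref{reduce}(ii) to the system \eqref{sys2}, the
manifold $\cW_2$ and the set
$$S:=\{(X/h,h):X\in B_A(\epsilon),\ h>0\},$$
which has dimension $1+\dim B_A(\epsilon)$. The hypothesis on $S$ holds
by the comment after \eqref{sys2}. A solution of the form \eqref{X2} has
pattern $\epsilon$ if and only if $X_2$ has pattern $\epsilon''$. Hence
$S^c$ is a bundle over $\cM$. Its fiber consists of the points
$(D,h)=(X_2/h,h)$, with $X_2\in B_{A''}(\epsilon'')$ and $h>0$, for which
$|D|<1/4$ from then on. Since $D\to0$ for every such $X_2$, the fiber has
dimension $1+\dim B_{A''}(\epsilon'')$. The group $\Gamma$ is transitive
on pairs of $p$-dimensional subspaces of $\ker A^T$ and $\ker A$, so it
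again provides smooth local trivializations. Therefore
$$\dim B_A(\epsilon)=n_s+\dim\cM+\dim B_{A''}(\epsilon'').$$
The claim follows from Proposition~\ref{second} and \eqref{additive}.
\smallskip

For a general pattern we delete first $I$ and then $J$. What remains is
the basin of Proposition~\ref{third}(ii) in a space of matrices with
$m-k+l$ rows; if $l=0$ it is the single point $0$. Adding the three
contributions, we get
\begin{align*}
\codim B_A(\epsilon)
={}&\#\{(i,j):i\in I,\ j\notin I,\ \sigma_j>\sigma_i\}\\
&+\#\{(i,j):i\in J,\ j\notin I,\ \sigma_j>0\}\\
&+\#\{(i,j):\epsilon_i=0,\ j\in K,\ \sigma_j>\sigma_i\}
+\binom l2+l(m-k).
\end{align*}
The three sets together consist of the pairs with $\sigma_j>\sigma_i$ and
$\epsilon_j<\epsilon_i$. By the definition of a pattern, these are the
pairs with $j<i$ and $\epsilon_j<\epsilon_i$. So the sum is
$c(\epsilon)$.
\end{proof}

It remains to see that the largest basins are open. Linearization does
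not show this when the limit has lower rank. We use a second Lyapunov
function. Let $P(X)$ be the {\bf polar factor} of $X$, obtained by
replacing each nonzero singular value with $1$. The map $P$ is smooth on
$\Rank(k)$.

\begin{prop}\label{polar}{\bf A second Lyapunov function.}
Along a solution of (*) with pattern $\epsilon$, the function
$\chi(X):=\langle A,P(X)\rangle$ is nondecreasing and tends to
$\sum_i\epsilon_i\sigma_i$.
\end{prop}

\begin{proof}
At a given time choose orthonormal bases in which
$X=\diag(s_1,\dots,s_k,0,\dots,0)$, and put $s_i:=0$ for $i>k$. Then
$X'_{ij}=(s_i^2+s_j^2)A_{ij}$ for $i\neq j$. The $(i,j)$ entry of
$P(X)'$ is $(X'_{ij}-X'_{ji})/(s_i+s_j)$ if both indices are at most $k$.
It is $X'_{ij}/(s_i+s_j)$ if just one is, and zero otherwise. Hence
$$
\chi'=\sum_{i<j\leq k}\frac{s_i^2+s_j^2}{s_i+s_j}(A_{ij}-A_{ji})^2
+\sum_{j\leq k<i}s_jA_{ij}^2+\sum_{i\leq k<j}s_iA_{ij}^2\geq0.
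$$

Suppose that the nonzero singular values of two matrices $X$ and $Y$ are
at least $s$. Then $|P(X)-P(Y)|\leq|X-Y|/s$. To see this, apply the
function $\max(-1,\min(x/s,1))$ to the symmetric matrices with
off-diagonal blocks $X,X^T$ and $Y,Y^T$. A Lipschitz function keeps its
Lipschitz constant when it acts on symmetric matrices with the Frobenius
norm; see Bhatia(1997), Section VII.5. Taking $s=\kappa/t$ and using
\eqref{expansion}, we get $P(X(t))\to\sum_i\epsilon_iu_iv_i^T$.
\end{proof}

\remarkr Let $k<n$. If
$\chi(X(0))>\sigma_1+\dots+\sigma_{k-1}+\sigma_{k+1}$, then the pattern
must be $(1,\dots,1,0,\dots,0)$. So the solution converges to the best
approximation, however large or small the nonzero singular values of
$X(0)$ are.

\begin{proof}[Proof of Proposition~\ref{global}]
Let $\epsilon^*:=(1,\dots,1,0,\dots,0)$ have rank $k$. By
\eqref{expansion}, a solution converges to a best approximation of rank
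at most $k$ if and only if its pattern is $\epsilon^*$. This is the only
pattern of rank $k$ which maximizes $\sum\epsilon_i\sigma_i$. By
Proposition~\ref{polar}, a solution has this pattern if and only if
$\chi$ at some time exceeds the values of all the other patterns. That is
an open condition on $X(0)$.

We find the patterns with $c(\epsilon)=0$. Such a pattern is
nonincreasing. If $l=0$, it is $\epsilon^*$. If $l>0$, then $l=1$ and
$k=m$. In that case $m=n=k$, the pattern is $(1,\dots,1,-1)$, and
$\sigma_n>0$. All other basins have codimension at least one, and there
are finitely many of them. This proves (i), with the rates given by
Proposition~\ref{main}(i).

Now let $m=n=k=\rank A$. The sign of $\det(A^TX)$ is constant along a
solution, and by \eqref{expansion} it equals $(-1)^l$. Among the patterns
with odd $l$, only $(1,\dots,1,-1)$ maximizes $\sum\epsilon_i\sigma_i$.
So its basin is open too, and (ii) follows.
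\end{proof}

\example We return to the case $m=4$, $n=3$, $k=2$ which is worked out in
Driessel(2007). The manifold $\Rank(2)$ has dimension $10$. If
$\sigma_1>\sigma_2>\sigma_3>0$, there are twelve basins:
$$
\begin{array}{cc|cc|cc|cc}
\epsilon&c&\epsilon&c&\epsilon&c&\epsilon&c\\ \hline
(1,1,0)&0&(1,0,-1)&2&(0,-1,1)&4&(0,-1,-1)&5\\
(1,0,1)&1&(1,-1,0)&3&(-1,1,0)&4&(-1,0,-1)&6\\
(0,1,1)&2&(0,1,-1)&3&(-1,0,1)&5&(-1,-1,0)&7
\end{array}
$$
The first column gives the three equilibrium points of rank two which
are classified in that paper. The six basins in the middle columns lead
to matrices of rank one, and the last three lead to zero.

If instead $\sigma_1>0=\sigma_2=\sigma_3$, the patterns are $(1,1,0)$,
$(0,1,1)$ and $(-1,1,0)$, with codimensions $0$, $2$ and $4$. Almost
every solution then tends to $A$, with $|X(t)-A|\sim1/(2\sqrt t)$.

\section{Other Objective Functions}

The third scale does not depend on the Frobenius objective. Let $f$ be
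any smooth function on $\real^{m\times n}$, put
$f^A(X):=f(X)-\langle A,X\rangle$, and consider
\begin{equation*}
X'=-\Lambda_X\nabla f^A(X). \tag{**}
\end{equation*}
The choice $f(X)=\frac12|X|^2$ gives (*). Other positive definite
quadratic forms give weighted low rank approximation, and for them all
solutions are bounded.

\begin{prop}\label{general}{\bf Generic objectives.}
Let $1\leq k\leq n$ and $k<m$. For almost every $A$, the following holds.
Every bounded solution of (**) converges. The initial matrices in
$\Rank(k)$ whose solutions converge to a matrix of smaller rank form a
set of codimension at least $m-k$. For almost every initial matrix in
$\Rank(k)$, the solution is either unbounded or converges exponentially
to a local minimum of $f^A$ on $\Rank(k)$.
\end{prop}

\begin{proof}
For each $r$, consider the map $(E,Z)\mapsto\nabla f(E)+Z$ on the normal
bundle of $\Rank(r)$, which has dimension $mn$. A point $E$ is critical
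for $f^A$ on $\Rank(r)$ exactly when some $(E,Z)$ is mapped to $A$. The
derivative of the map is the identity on the fiber $N_E$, and on $T_E$ it
induces the Hessian of the restriction of $f^A$. The pairs with
$\rank Z<n-r$ form a null set, and so does their image. By Sard's theorem
we may therefore assume that, for every $r$, all the critical points are
nondegenerate and have $\rank Z=n-r$.

These critical points are the equilibrium points of (**), and there are
countably many of them. The limit points of a bounded solution form a
connected set of equilibrium points, so the solution converges.

Fix an equilibrium point $E$ of rank $r\leq k$. Put $G:=-\nabla f^A(X)$.
The vector field is $(GX^T)X+X(X^TG)$, and both bracketed factors vanish
at $E$. So the linearization has its range in $T_E$. On $T_E$ it is
$-\Lambda_E$ times the Hessian. Its eigenvalues there are real and
nonzero, and $n_s\leq d_{m,n}(r)$, with equality only at a local minimum.
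Let $\cW$ be a sufficiently smooth center manifold at $E$, and let $S$ be
the set of matrices of rank $k$ whose solutions tend to $E$. If $S$ is
not empty, Propositions~\ref{slow} and \ref{reduce}(ii) give
$\dim S=n_s+\dim S^c$.

Choose bases in which $E$ occupies the first $r\times r$ block. For $X$
near $E$ write
$$X=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad D:=d-ca^{-1}b.$$
Then $\rank X=r+\rank D$. The derivative of $D$ at $E$ has kernel $T_E$,
so we may use $D$ as a coordinate on $\cW$. If $r=k$, then $S^c=\{E\}$.
In this case $S$ is a null set unless $E$ is a local minimum, and the
convergence is exponential.

Let $l:=k-r\geq1$. Differentiating $D$ along (**) gives
$$
D'=\begin{pmatrix}-ca^{-1}&1\end{pmatrix}G
\begin{pmatrix}c^T\\d^T\end{pmatrix}D
+D\begin{pmatrix}b^T&d^T\end{pmatrix}G
\begin{pmatrix}-a^{-1}b\\1\end{pmatrix}.
$$
On $\cW$ we have $X=E+O(|D|)$ and $G=\diag(0,Z)+O(|D|)$. Hence
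$$D'=Q_Z(D)+O(|D|^3).$$
Consider a solution in $S^c$. Since $Z$ has full column rank,
$\phi:=\langle Z,D\rangle$ satisfies $\phi'\geq\kappa|D|^2$, and hence
$\phi'\geq\kappa\phi^2$, for large $t$. As $\phi\to0$, we get
$\phi=O(1/t)$ and
$$|D(t)|\leq C\int_t^\infty|D|^2=O(1/t).$$
The matrix $X-\diag(0,D)$ has rank $r$. So the $l$th singular value of
$D$ is at least the $k$th singular value of $X$, which is at least
$\kappa/t$. Proposition~\ref{third} now applies and gives
$$\dim S^c\leq d_{m-r,n-r}(l)-l(m-k).$$
By \eqref{additive}, $S$ has codimension at least $m-k$. We finish by
taking the union over the countably many points $E$.
\end{proof}

\section{Appendix: Two Tools from Dynamical Systems}

The first tool is the convergence theorem of \L ojasiewicz, in the form
given by Absil, Mahony and Andrews(2005), Theorem 2.2. Let $g$ be real
analytic and let $x(t)$ be a $C^1$ curve which has a limit point. Suppose
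that, for large $t$, we have $(g\circ x)'\leq-\kappa|\nabla g||x'|$, and
that $(g\circ x)'=0$ implies $x'=0$. Then $x(t)$ converges. The proof is
local at the limit point, so the theorem holds on analytic manifolds. We
use the following standard consequence.

\begin{prop}\label{loj}{\bf Perturbed gradient curves.}
Let $g$ be an analytic function on an analytic submanifold of a euclidean
space. Let $x(t)$ be a $C^1$ curve in a compact subset of this manifold.
Suppose that, for large $t$,
$$x'=-\Lambda(t)\nabla g(x)+O(e^{-\delta t}),$$
where the linear maps $\Lambda(t)$ are uniformly bounded and
$\langle\Lambda(t)v,v\rangle\geq\kappa|v|^2$ for tangent vectors $v$.
Then $x(t)$ converges to a critical point of $g$.
\end{prop}

\begin{proof}
Add the variable $z:=Me^{-\delta t}$ and put $\tilde g:=g(x)+z^2$. Then
$$
\tilde g'\leq-\kappa|\nabla g|^2+C|\nabla g|e^{-\delta t}-2\delta z^2.
$$
If $M$ is large, the right side is at most a negative constant times
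$|\nabla g|^2+z^2$. The speed of $(x,z)$ is $O(|\nabla g|+z)$. So the
quoted theorem applies to $\tilde g$. The limit is critical because
$|\nabla g|^2$ is integrable.
\end{proof}

The second tool is the reduction to a center manifold. Let $p$ be an
equilibrium point of a sufficiently smooth vector field. A {\bf center
manifold} at $p$ is a sufficiently smooth submanifold $\cW$ through $p$
to which the field is tangent, and whose tangent space at $p$ is the
center subspace of the linearization. For a $C^\infty$ field, center
manifolds of every finite smoothness exist. Given $\cW$, there is a local
{\bf center-stable manifold} $\cV_p$ with the following properties.
\begin{itemize}
\item It is tangent at $p$ to the sum of the center and stable subspaces.
It contains every forward orbit which remains close enough to $p$.
\item It has $C^1$ coordinates $(x,y)\in\cW_p\times\Delta$. Here $\cW_p$
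is a neighborhood of $p$ in $\cW$, given by $y=0$, and $\Delta$ is a ball
in $\real^{n_s}$.
\item In these coordinates the component $x(t)$ of a solution is itself a
solution. As long as it remains in $\cW_p$, the solution remains in
$\cV_p$ and $|y(t)|\leq e^{-\delta t}|y(0)|$.
\end{itemize}
These are the center-stable manifold theorem and the theorem on the
smooth stable foliation. See Shilnikov, Shilnikov, Turaev and Chua(1998),
Chapter 5, or Chow, Lin and Lu(1991). (To obtain the prescribed $\cW$
from the usual construction, flatten $\cW$ by a change of coordinates
before cutting off the nonlinear terms. The center subspace is then
invariant, so it is the center manifold of the modified field.)

We also use three facts about Hausdorff dimension; see Falconer(2003). It
is preserved by $C^1$ embeddings. The dimension of a countable union is
the supremum of the dimensions. Taking the product with a ball in
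$\real^j$ adds $j$. The first two facts show that if every solution which
starts in a set $S$ eventually remains in a subset $S_0$, then
$\dim S=\dim S_0$.

\begin{prop}\label{reduce}{\bf Reduction of basins.}
Let $\cC$ be a compact set of equilibrium points, all with the same value
of $n_s$. Let $\cW$ be an embedded submanifold which is a center manifold
at every point of $\cC$.
\begin{itemize}
\item[(i)] Every solution which converges to a point of $\cC$ differs,
for large $t$, by $O(e^{-\delta t})$ from a solution in $\cW$.
\item[(ii)] Let $S$ be a nonempty set of points whose solutions converge
to points of $\cC$. Suppose that membership in $S$ is constant along
solutions, and that it is shared by any two solutions whose difference
decays exponentially. Let $S^c$ be the set of points of $S$ whose forward
orbits lie in $\cW$. Then
$$\dim S=n_s+\dim S^c.$$
\end{itemize}
\end{prop}

\begin{proof}
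By compactness there are finitely many points $p\in\cC$ such that every
solution which converges to a point of $\cC$ eventually remains in one of
the manifolds $\cV_p$. Its component $x(t)$ is the solution required in
(i).

Let $S_p$ be the set of points of $S$ whose forward orbits lie in
$\cW_p$. By the hypothesis, $S_p\times\Delta$ is contained in $S$, and
every solution in $S$ eventually remains in one of these products. Every
solution in $S^c$ eventually remains in one of the sets $S_p\subset S^c$.
Hence
$$\dim S=\max_p\dim(S_p\times\Delta)=n_s+\dim S^c.\qedhere$$
\end{proof}

\section{References}

\begin{itemize}
\item
Absil, P.-A., Mahony, R. and Andrews, B. (2005)
{\it Convergence of the iterates of descent methods for analytic cost
functions}, SIAM J. Optim. 16, 531-547.
\smallskip

\item
Achour, E.M., Hryniewicz, U.L. and Westdickenberg, M. (2025)
{\it Avoidance of non-strict saddle points by blow-up},
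arXiv:2511.23268.
\smallskip

\item
Bah, B., Rauhut, H., Terstiege, U. and Westdickenberg, M. (2022)
{\it Learning deep linear neural networks: Riemannian gradient flows and
convergence to global minimizers}, Inf. Inference 11, 307-353.
\smallskip

\item
Bhatia, R. (1997) {\it Matrix Analysis}, Springer.
\smallskip

\item
Chow, S.-N., Lin, X.-B. and Lu, K. (1991)
{\it Smooth invariant foliations in infinite dimensional spaces},
J. Differential Equations 94, 266-291.
\smallskip

\item
Driessel, K.R. (2007)
{\it A globally convergent flow for computing the best low rank
approximation of a matrix}, arXiv:math/0702621.
\smallskip

\item
Falconer, K. (2003)
{\it Fractal Geometry}, second edition, Wiley.
\smallskip

\item
Helmke, U. and Moore, J.B. (1994)
{\it Optimization and Dynamical Systems}, Springer.
\smallskip

\item
Helmke, U. and Shayman, M.A. (1995)
{\it Critical points of matrix least squares distance functions},
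Lin. Alg. Appl. 215, 1-19.
\smallskip

\item
Hou, T.Y., Li, Z. and Zhang, Z. (2021)
{\it Asymptotic escape of spurious critical points on the low-rank matrix
manifold}, arXiv:2107.09207.
\smallskip

\item
Levin, E., Kileel, J. and Boumal, N. (2023)
{\it Finding stationary points on bounded-rank matrices: a geometric
hurdle and a smooth remedy}, Math. Program. 199, 831-864.
\smallskip

\item
Luo, M., Xu, W., Gao, X., Fazel, M. and Du, S.S. (2025)
{\it Global convergence of four-layer matrix factorization under random
initialization}, arXiv:2511.09925.
\smallskip

\item
Shilnikov, L.P., Shilnikov, A.L., Turaev, D.V. and Chua, L.O. (1998)
{\it Methods of Qualitative Theory in Nonlinear Dynamics, Part I},
World Scientific.
\smallskip

\item
Trager, M., Kohn, K. and Bruna, J. (2020)
{\it Pure and spurious critical points: a geometric study of linear
networks}, International Conference on Learning Representations;
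arXiv:1910.01671.
\smallskip

\item
Yan, W.-Y., Helmke, U. and Moore, J.B. (1994)
{\it Global analysis of Oja's flow for neural networks},
IEEE Trans. Neural Networks 5, 674-683.
\end{itemize}

\end{document}
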